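# LOCALLY ADAPTIVE PRODUCT DENSITY ESTIMATES AND THE PRICE OF UNIVERSAL CONSISTENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$, $d\ge2$. Devroye and Krzyżak proved that product kernel estimates are consistent almost everywhere when $\int f\log^{d-1}(1+f)<\infty$, and that badly chosen local bandwidths can spoil consistency otherwise. We show that well chosen local bandwidths spoil it too. Call an arbitrary estimate locally adaptive at price $\ell_n$, where $\log n\le\ell_n\le\sqrt n$, if it satisfies a pointwise oracle inequality of Goldenshluger–Lepski type over product bandwidths, with the variance inflated by $\ell_n$. If $\liminf\log\ell_n/\log n=0$, then for every nondecreasing $\varphi(t)=o(\log^{d-1}t)$ there is one density with $\int f\varphi(f)<\infty$ on which all such estimates diverge along subsequences, both in $L_1$ and at almost every point of the support. This applies in particular to the Goldenshluger–Lepski estimate with a product kernel of bounded variation. The integrability condition and the condition on $\ell_n$ are both sharp. When $\ell_n=n^{o(1)}$, the smallest possible worst-case total mass of a locally adaptive estimate is of exact order $(\log n/\log\ell_n)^{d-1}$.

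**Keywords and phrases.** Density estimation, product kernel, local bandwidth selection, oracle inequality, universal consistency, lower bounds, Jessen–Marcinkiewicz–Zygmund theorem.

**Mathematics Subject Classifications:** Primary 62G07; secondary 42B25.

## 1. Introduction.

The purpose of this note is to decide whether a good choice of local bandwidths can remove the integrability condition from the pointwise theory of product kernel estimates. Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$, where $d\ge2$ throughout. For $h\in(0,\infty)^d$, put $|h|=\prod_ih_i$ and $K_h(y)=|h|^{-1}\prod_iK_i(y_i/h_i)$. The product kernel estimate is
$$\frac1n\sum_{j=1}^nK_h(x-X_j).$$

Suppose that $h$ is deterministic, $\max_ih_i\to0$ and $n|h|\to\infty$. Devroye and Krzyżak (2002) proved that the estimate is $L_1$ consistent for every density. For the usual compactly supported kernels, they also proved consistency at almost every $x$ under the condition of Jessen, Marcinkiewicz and Zygmund (1935),
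$$\int f\log^{d-1}(1+f)<\infty. \tag{1}$$
From the examples of Saks (1935) and his successors, they deduced that without (1) there may be bandwidths $h(n,x)$ for which the estimate diverges.

Those bandwidths are picked by an adversary who knows $f$, and one would expect a sensible data-based rule to avoid them. Rules with strong guarantees are available: see Kerkyacharian, Lepski and Picard (2001), Goldenshluger and Lepski (2014), Rebelles (2015) and Lepski and Willer (2017a). The estimate of Goldenshluger and Lepski, for instance, satisfies an oracle inequality at every point and for every density, with the variance inflated by a factor $\log n$.

We show that this guarantee itself forces inconsistency. The results concern all estimates, of kernel type or not, that satisfy the oracle inequality (2) below with an inflation factor $\ell_n$ between $\log n$ and $\sqrt n$.

- If $\liminf\log\ell_n/\log n=0$, then (1) cannot be weakened to $\int f\varphi(f)<\infty$ for any nondecreasing $\varphi=o(\log^{d-1})$. A single density defeats all these estimates, almost everywhere and in $L_1$ (Theorem 1). Under (1), all of them are consistent almost everywhere (Theorem 2).
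- The oracle inequality is compatible with universal consistency if and only if $\ell_n$ eventually exceeds a positive power of $n$ (Theorem 3).
- If $\ell_n=n^{o(1)}$, the worst-case value of $\mathbf E\int|f_n|$ is at least of order $(\log n/\log\ell_n)^{d-1}$, and this order is attained for the uniform kernel (Theorem 4).

Goldenshluger and Lepski observed that the strong maximal operator, which is not of weak type $(1,1)$, introduces powers of $\log^{d-1}n$ into some of their upper bounds. Lepski and Willer (2017b) asked whether such factors are a real cost of anisotropy for minimax rates. Our lower bounds concern the oracle inequality and do not settle that minimax question. We know of no earlier result showing a conflict between this inequality and universal consistency.

The construction starts from the staircase of overlapping rectangles used by Bohr and Saks. In that example, the mass of each rectangle sits in one corner, and a sample reveals this. We separate the scales of the staircase so widely that each step looks flat at all resolutions available to the sample. After an undetectable change of the density, the oracle inequality obliges the estimate to report the height of the step. The comparison of the two densities is a two-point argument in the manner of Le Cam (1973).

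## 2. Locally adaptive estimates.

A *kernel* is a product $K=\prod_iK_i$ in which each $K_i$ has bounded variation, vanishes off $[-1,1]$ and has integral one. Negative values are allowed. Rectangles are closed, have positive volume and are aligned with the axes. Lebesgue measure is $\lambda$, and $h\vee\eta$ is the coordinatewise maximum. The letters $C,c$ denote positive constants that depend only on $d$ and $K$, unless stated otherwise.

For an integrable function $g$, define
$$g^*(x)=\sup_{\text{rectangles }B\ni x}\frac{|\int_Bg|}{\lambda(B)},$$
$$\beta_h(g,x)=\max\Big\{|K_h*g(x)-g(x)|,\ \sup_\eta|K_{h\vee\eta}*g(x)-K_\eta*g(x)|\Big\},$$
$$\bar\beta_h(g,x)=\max\Big\{\beta_h(g,x),\ \sup_\eta|K_h*K_\eta*g(x)-K_\eta*g(x)|\Big\},$$
where $\eta$ ranges over $(0,\infty)^d$. The two suprema over $\eta$ are the two bias terms found in the papers cited above. Taking their maximum makes the next definition less demanding.

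A *price* is a sequence with $\log n\le\ell_n\le\sqrt n$. An *estimate* $f_n(x)$ is a measurable function of $x$ and the data.

**DEFINITION.** An estimate is *locally adaptive at price* $\ell_n$ if there are a kernel $K$, a constant $C_0$ and numbers $\epsilon_n\to0$ with the following property. For every density $g$, every $x$, and every $h\in\{1,\frac12,\frac14,\dots\}^d$ with $n|h|\ge\ell_n$,
$$\mathbf P_g\{|f_n(x)-g(x)|>C_0\Delta\}\le\epsilon_n,\qquad \Delta=\bar\beta_h(g,x)+\sqrt{\frac{\ell_n(1+g^*(x))}{n|h|}}. \tag{2}$$

**NOTE.** Consider the estimate of Goldenshluger and Lepski (2014), with their choice of tuning constant and a continuous kernel of the above kind supported on $[-\frac12,\frac12]^d$. Their Theorem 1 holds for every density. It bounds the error at $x$ by a constant times $\Delta$, with $\ell_n=\log n$, plus two remainder terms. The remainders vanish unless one of $O(\log^{2d}n)$ centered empirical means exceeds its threshold. By Bernstein's inequality, each such event has probability $O(1/n)$, uniformly in $g$ and $x$. Their estimate is therefore locally adaptive at price $\log n$.

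We need two bounds on the bias, which is subadditive in $g$. Given $\rho\in(0,\infty)^d$, call $u$ *$\rho$-flat at $x$* if, for each $i$ and all values of the other coordinates, $u(y)$ is constant in $y_i\in(x_i-\rho_i,x_i+\rho_i)$.

**LEMMA 1.** *(a) For integrable $e$, $\bar\beta_h(e,x)\le|e(x)|+Ce^*(x)$.*

*(b) If $u$ is bounded, integrable and $\rho$-flat at $x$, and $h_i\le\theta\rho_i$ for all $i$ with $\theta\le1/4$, then $\bar\beta_h(u,x)\le C\theta\sup|u|$.*

**PROOF.** (a) Each of $K_\eta$ and $K_h*K_\eta$ is a product of univariate functions $\omega$ that vanish off some $[-a,a]$ and have variation at most $C/a$. Almost everywhere, such an $\omega$ is a signed mixture of indicators of intervals with endpoints $0$ and $s$. The mixing measure is $\pm d\omega(s)$, and $\int|s|\,|d\omega(s)|\le C$. By Fubini's theorem, the convolution of the product with $e$ is at most $Ce^*(x)$ in absolute value at $x$.

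(b) Every difference in $\bar\beta_h(u,x)$ compares the integrals of $u(x-\cdot)$ against two product measures. All factors have total mass one and total variation at most $C$. Exchange the factors one at a time.

An exchange costs nothing if the two factors are equal. By flatness, it also costs nothing if both are carried by $(-\rho_i,\rho_i)$. The only remaining case is the exchange of $K_{i,h_i}*K_{i,\eta_i}$ for $K_{i,\eta_i}$ with $\eta_i>\rho_i/2$, where $K_{i,s}=K_i(\cdot/s)/s$. Bounded variation gives
$$\int|K_{i,h_i}*K_{i,\eta_i}-K_{i,\eta_i}|\le Ch_i/\eta_i\le C\theta.\qquad\square$$

## 3. A staircase with flat steps.

Fix integers $q\ge4$, $R\ge4d$, $L\ge1$, and a positive multiple $\Lambda$ of $4q$. Write $\{s\}$ for the fractional part of $s$, and set
$$F_r(s)=I_{[0,L)}(s)\prod_{l=1}^r\big(q\,I_{\{\Lambda^ls\}<1/q}\big),\qquad G(y)=\prod_{i=1}^dF_R(y_i).$$
The $l$-th factor of $F_r$ has mean one and depends only on the $(l+1)$-st digit of $\{s\}$ in base $\Lambda$. Call $[j\Lambda^{-l},(j+1)\Lambda^{-l})$ a *cell of order $l$*. For $1\le l\le R+1$,
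$$\text{the mean of }F_R\text{ on a cell of order }l\text{ is the constant value of }F_{l-1}\text{ there.} \tag{3}$$
In particular, this mean is at most $q^{l-1}$. Also, $0\le G\le q^{dR}$, and $G$ has mean one on each unit lattice cube in $[0,L)^d$.

For $1\le r<R$, let $A_r$ be the set of $s\in[0,L)$ such that
$$\{s\}\in[\tfrac14,\tfrac34),\quad \{\Lambda^ls\}<\tfrac1q\ \ (1\le l<r),\quad \{\Lambda^rs\}\in[\tfrac1{4q},\tfrac3{4q}),\quad \{\Lambda^{r+1}s\}\in[\tfrac12,\tfrac34).$$
These conditions involve different digits, so $\lambda(A_r)=Lq^{-r}/16$. The sets are disjoint, since $r+1$ is the first $l\ge1$ with $\{\Lambda^ls\}\ge1/q$.

Let $\mathcal R$ be the set of integer vectors with $r_i\ge R/(2d)$ and $\sum_ir_i=R$. Define
$$A=\bigcup_{r\in\mathcal R}\prod_{i=1}^dA_{r_i},\qquad p=\frac{\lambda(A)}{L^d}=16^{-d}q^{-R}\,\#\mathcal R.$$
The number $p$ does not depend on $\Lambda$ or $L$. Since $R-d\lceil R/(2d)\rceil\ge R/4$,
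$$cR^{d-1}\le pq^R\le R^{d-1}. \tag{4}$$

The function $G$ vanishes on $A$. The next lemma shows that near any point of $A$, a very small change makes it resemble a plateau of height $q^R$.

**LEMMA 2.** *Let $r\in\mathcal R$, $z\in\prod_iA_{r_i}$ and $\bar G(y)=\prod_iF_{r_i}(y_i)$. Then $\sup\bar G=\bar G(z)=q^R$, and $\bar G$ is $\rho$-flat at $z$ with $\rho_i=\Lambda^{-r_i}/(4q)$. There is a function $G'\ge0$ with $\int G'=\int G$, $G'(z)=q^R$, and*
$$(G'-\bar G)^*(z)\le Cq^{R-1},\qquad \int|G'-G|\le Cq^{R+1}\Lambda^{-R-1}.$$

**PROOF.** By the definition of $A_{r_i}$, we have $F_{r_i}=q^{r_i}$ on $(z_i-\rho_i,z_i+\rho_i)$. This proves the statements about $\bar G$.

Let $J_i$ consist of the cell of order $r_i+1$ containing $z_i$ and the $q$ cells on either side of it. Then $J_i\subset D_i=[z_i-\Lambda^{-r_i},z_i+\Lambda^{-r_i}]$. Let $\tilde F_i$ equal $F_{r_i}$ on $J_i$ and $F_R$ elsewhere. By (3), the functions $\tilde F_i$, $F_R$ and $F_{r_i}$ have the same integral over each cell of order $r_i+1$.

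For every interval $I\ni z_i$, we claim that
$$\Big|\int_I(\tilde F_i-F_{r_i})\Big|\le2q^{r_i-1}\lambda(I), \tag{5}$$
$$\max\Big(\int_IF_R,\int_I\tilde F_i\Big)\le\begin{cases}9q^{r_i}\lambda(I)&\text{always},\\ 3q^{r_i-1}\lambda(I)&\text{if }\lambda(I)\ge\Lambda^{-r_i}.\end{cases} \tag{6}$$

The integral in (5) is zero if $I\subset J_i$. Otherwise $\lambda(I)\ge q\Lambda^{-r_i-1}$, and only the two end cells contribute, each at most $q^{r_i}\Lambda^{-r_i-1}$. This proves (5), and with it the first bound in (6) for $\tilde F_i$.

Next, $F_R$ vanishes on $I$ if $\lambda(I)<\Lambda^{-r_i-1}/4$. For longer intervals, (3) gives $\int_IF_R\le q^{r_i}(\lambda(I)+2\Lambda^{-r_i-1})\le9q^{r_i}\lambda(I)$. The second bound in (6) follows by covering $I$ with cells of order $r_i$.

Put $\tilde G(y)=\prod_i\tilde F_i(y_i)$ and $D=\prod_iD_i$. Let $G'=\tilde G$ on $D$ and $G'=G$ off $D$. Then $G'(z)=q^R$. Since $J_i\subset D_i$, we have $\int G'=\int G$. The two functions differ only at points of $D$ with some $y_i\in J_i$. By (3) and (6),
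$$\int|G'-G|\le2\sum_i(2q+1)q^{r_i}\Lambda^{-r_i-1}\prod_{j\ne i}6q^{r_j-1}\Lambda^{-r_j}\le Cq^{R+1}\Lambda^{-R-1}.$$

Finally, let $B\ni z$ be a rectangle. By (5),
$$\Big|\int_B(\tilde G-\bar G)\Big|\le\big((1+2/q)^d-1\big)q^R\lambda(B)\le Cq^{R-1}\lambda(B).$$
If $B\subset D$, then $G'=\tilde G$ on $B$. If not, then for some $i$ the $i$-th side of $B$ is longer than $\Lambda^{-r_i}$, and (6) gives
$$\int_B|G'-\tilde G|\le\int_B(G+\tilde G)\le6\cdot9^{d-1}q^{R-1}\lambda(B).\qquad\square$$

We will add up infinitely many staircases. The next lemma disposes of those that are much finer than the one being examined. Let $Q=[0,1)^d$. For $m>0$, an *$m$-cube* is a set $(j+Q)/m$ with $j\in\mathbb Z^d$.

**LEMMA 3.** *Let $M$ be a positive integer. Let $v\ge0$ vanish off $Q$ and have the same mean $\bar v\le1$ on every $M$-cube in $Q$. For each $x$, there is a function $v'\ge0$ with $\int v'=\bar v$, $v'(x)=\bar vI_Q(x)$, and*
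$$(v'-\bar vI_Q)^*(x)\le CM^{-1/2},\qquad\int|v'-v|\le CM^{-1/2}.$$

**PROOF.** Let $S$ be the union of the $M$-cubes that meet $\{y:\min_i|y_i-x_i|\le M^{-1/2}\}$. Put $v'=\bar vI_Q$ on $S$ and $v'=v$ elsewhere. The second bound holds because $\lambda(S\cap Q)\le4dM^{-1/2}$.

The function $v'-\bar vI_Q$ vanishes on $S$. On each $M$-cube it has integral zero and absolute integral at most $2M^{-d}$. A rectangle $B\ni x$ with a side of length at most $M^{-1/2}$ lies in $S$. For any other rectangle, the $M$-cubes that meet $B$ without being contained in it have total volume at most $CM^{-1/2}\lambda(B)$. $\square$

We can now force a locally adaptive estimate to be large. Consider a density
$$f(y)=u(y)+wG(my)+v(y),\qquad w,m>0, \tag{7}$$
where $u\ge0$ and $v$ is as in Lemma 3. We also allow $v=0$ with $M=\infty$. Assume that $u+\bar vI_Q$ is constant on $m$-cubes and bounded by $U$. Put
$$H=wq^R,\qquad V=(4q^2m)^{-d}\Lambda^{-R}.$$

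**LEMMA 4.** *Let $f_n$ satisfy (2). There is a $q_0=q_0(d,K,C_0)$ with the following property. Suppose that $q\ge q_0$, $H\ge1$, $M\ge q^2$, $\Lambda\ge qU$, $m\ge\Lambda^{-R/(2d)}$, and*
$$nV\ge2^dq^2(1+U)\ell_n. \tag{8}$$
*Then, for every $x\in A/m$,*
$$\mathbf P_f\{f_n(x)<H/2\}\le\epsilon_n+Cq^{2d+1}H\frac{nV}{\Lambda}+CnM^{-1/2}.$$

**PROOF.** Apply Lemma 2 at $z=mx$ and Lemma 3 at $x$. The function $g(y)=u(y)+wG'(my)+v'(y)$ is a density, and $g(x)\ge H$. We may write
$$g(y)=(u+\bar vI_Q)(y)+w\bar G(my)+e(y),$$
where $e(x)=0$ and $e^*(x)\le CH/q+CM^{-1/2}\le CH/q$.

Let $h_i$ be the largest power of two not exceeding $\Lambda^{-r_i}/(4q^2m)$. Then $h_i\le1$, and (8) gives $n|h|\ge q^2(1+U)\ell_n$. So (2) applies to this $h$.

We bound the bias of the three terms of $g$ by Lemma 1. The first term is flat at $x$ with $\rho_i=1/(4m)$, because $\{z_i\}\in[\frac14,\frac34)$. We may take $\theta=1/\Lambda$, so its bias is at most $CU/\Lambda\le C/q$. The second term is bounded by $H$ and is flat with $\rho_i=\Lambda^{-r_i}/(4qm)$. Here $\theta=1/q$, so its bias is at most $CH/q$. Part (a) of the lemma gives the same bound for $e$.

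Moreover, $1+g^*(x)\le C(1+U)H$. Hence
$$\Delta\le CH/q+C\sqrt H/q\le CH/q.$$
For large $q_0$ we have $C_0\Delta\le H/2$, and so $\mathbf P_g\{f_n(x)<H/2\}\le\epsilon_n$.

The probabilities of any event under samples of size $n$ from $f$ and from $g$ differ by at most $n\int|f-g|$. By Lemmas 2 and 3,
$$\int|f-g|\le Cwm^{-d}q^{R+1}\Lambda^{-R-1}+CM^{-1/2}\le Cq^{2d+1}HV/\Lambda+CM^{-1/2}.\qquad\square$$

## 4. Sharpness of the Jessen–Marcinkiewicz–Zygmund condition.

This section contains the main result.

**THEOREM 1.** *Let $\ell_n$ be a price with $\liminf\log\ell_n/\log n=0$. Let $\varphi\ge0$ be nondecreasing on $[0,\infty)$, with $\varphi(t)=o(\log^{d-1}t)$ as $t\to\infty$. There is a density $f$ with support $[0,1]^d$ and $\int f\varphi(f)<\infty$ such that every estimate that is locally adaptive at price $\ell_n$ has the following properties.*

*(i) For almost every $x\in[0,1]^d$, $f_n(x)\to\infty$ in probability along a subsequence depending on $x$.*

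*(ii) $\int|f_n-f|\to\infty$ in probability along a subsequence.*

*The density and the subsequences do not depend on the estimate, its kernel or its constants.*

**PROOF.** We use one staircase at each of the stages $t=1,2,\dots$. We first fix the weights, and then the scales.

*The weights.* The stages come in consecutive blocks $k=1,2,\dots$. All stages in block $k$ use $q=k+3$ and the same $R$, and hence the same $p$. The block has $\lceil1/p\rceil$ stages of weight $w=kq^{-R}$, followed by a closing stage of weight $w=kR^{1-d}$.

By (4), the total weight $W_k$ of the block is at most $CkR^{1-d}$. For fixed $q$, we have $\varphi(2q^{dR})=o(R^{d-1})$. We can thus choose $R\ge4d$ so large that $q^R\ge R^{d-1}$ and
$$W_k\big(1+\varphi(2q^{dR})\big)\le2^{-k-1}. \tag{9}$$

Index all parameters by the stage $t$. Then $q_t\to\infty$ and $\sum_tp_t=\infty$. Also, $H_t\ge k$ throughout block $k$, and $H_tp_t\ge ck$ at its closing stage. Put
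$$w_0=1-\sum_{t\ge1}w_t\ge\tfrac12,\qquad U_t=1+\sum_{s<t}q_s^{dR_s}.$$

*The scales.* Let $m_1=1$, and suppose that the integer $m_t$ has been chosen. For large $n$, let $\Lambda$ be the largest multiple of $4q_t$ for which (8) holds with the parameters of stage $t$. As $n\to\infty$ with $t$ fixed,
$$\Lambda\asymp(n/\ell_n)^{1/R_t},\qquad nV\asymp\ell_n.$$
The hypothesis on $\ell_n$ implies that $nV/\Lambda\to0$ along a subsequence. We can therefore choose $n_t>n_{t-1}$, with corresponding $\Lambda_t$ and $V_t$, so that
$$\Lambda_t\ge q_tU_t,\qquad q_t^{2d+1}H_t\,n_tV_t/\Lambda_t\le1/t.$$
Then let $m_{t+1}\ge\max\{(tn_t)^2,q_t^2\}$ be a multiple of $m_t\Lambda_t^{R_t+1}$.

Let $G_t$ and $A^{(t)}$ be the function and set of Section 3 for these parameters, with $L=m_t$. Define
$$\gamma_t(y)=w_tG_t(m_ty),\qquad E_t=A^{(t)}/m_t,\qquad f=w_0I_Q+\sum_{t\ge1}\gamma_t.$$
Then $f$ is a density and $\lambda(E_t)=p_t$. Within $Q$, the pair $(\gamma_t,I_{E_t})$ has period $1/m_t$ in each coordinate and is constant on $m_{t+1}$-cubes. These pairs are therefore independent under Lebesgue measure on $Q$.

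*Integrability.* We have $\varphi(f)\le\varphi(2\gamma_t)+\varphi(2(f-\gamma_t))$. By independence,
$$\int\gamma_t\varphi(f)\le w_t\varphi(2q_t^{dR_t})+w_t\int_Q\varphi(2f).$$
The last integral is finite because $\varphi$ grows at most linearly. Summing over $t$ and using (9) gives $\int f\varphi(f)<\infty$.

*Divergence.* At stage $t$, the density has the form (7) with
$$u=w_0I_Q+\sum_{s<t}\gamma_s,\qquad v=\sum_{s>t}\gamma_s,\qquad M=m_{t+1},\qquad U=U_t.$$
Let $f_n$ be locally adaptive at price $\ell_n$. As soon as $q_t\ge q_0$, Lemma 4 gives
$$\sup_{x\in E_t}\mathbf P_f\{f_{n_t}(x)<H_t/2\}\le\delta_t,\qquad\text{where }\delta_t=\epsilon_{n_t}+C/t\to0. \tag{10}$$
By the second Borel–Cantelli lemma, almost every $x\in Q$ lies in infinitely many $E_t$. As $H_t\to\infty$, this proves (i).

By (10), Fubini's theorem and Markov's inequality, with probability at least $1-2\delta_t$ we have $f_{n_t}\ge H_t/2$ on at least half of $E_t$. On this event,
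$$\int|f_{n_t}-f|\ge H_tp_t/4-1.$$
The right side tends to infinity along the closing stages, which proves (ii). $\square$

**NOTE.** Two densities are at $L_1$ distance at most two. So, for the prices in Theorem 1, no locally adaptive estimate can itself always be a density. In particular, any renormalization of the Goldenshluger–Lepski estimate to a density loses property (2).

The condition on $\varphi$ cannot be relaxed.

**THEOREM 2.** *If $f$ satisfies (1) and $f_n$ is locally adaptive at some price, then $f_n(x)\to f(x)$ in probability at almost all $x$.*

**PROOF.** Put $\Phi(t)=t(1+\log^+t)^{d-1}$. The strong maximal inequality (Jessen, Marcinkiewicz and Zygmund, 1935; see de Guzmán, 1975) states that
$$\lambda\{|e|^*>\alpha\}\le C\int\Phi(|e|/\alpha),\qquad\alpha>0.$$
In particular, $f^*<\infty$ almost everywhere.

If $u$ is continuous with compact support, then uniform continuity gives $\bar\beta_h(u,x)\to0$ as $\max_ih_i\to0$. By Lemma 1(a),
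$$\limsup_{\max_ih_i\to0}\bar\beta_h(f,x)\le|f-u|(x)+C|f-u|^*(x).$$
For each $\alpha>0$, we can make $\int\Phi(|f-u|/\alpha)$ arbitrarily small by the choice of $u$. The left side is thus zero almost everywhere. Now apply (2) with $\max_ih_i\to0$ and $n|h|/\ell_n\to\infty$. $\square$

## 5. The price of universal consistency.

**THEOREM 3.** *For every price $\ell_n$ and every kernel, a locally adaptive estimate exists. If $\liminf\log\ell_n/\log n>0$, it can be chosen so that, for every density $f$, $\mathbf E\int|f_n-f|\to0$ and $f_n(x)\to f(x)$ in probability at almost all $x$. Otherwise, neither property can hold for all densities.*

**PROOF.** The last assertion follows from Theorem 1. For the others, we run the usual comparison rule (see Lepski and Willer, 2017a) on a coarse grid. It is enough to consider large $n$.

Write $\ell=\ell_n$, and put $a=\ell^{1/(2d)}$, $\kappa=\ell^{1/4}$, and
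$$\Gamma=\big\{\eta\in\{a^{-1},a^{-2},\dots\}^d:\ n|\eta|\ge\sqrt\ell\,\big\}.$$
This set is closed under $\vee$. Each coordinate takes at most $\nu=2d\log n/\log\ell$ values.

Fix $g$ and $x$. Let $\hat g_\eta$ be the kernel estimate at $x$ with bandwidth $\eta$. Let $N_\eta$ be the number of data points in $\prod_i[x_i-\eta_i,x_i+\eta_i]$, and let $\mu_\eta=\mathbf EN_\eta\le2^dn|\eta|g^*(x)$. By Bernstein's inequality, outside an event of probability at most $4\nu^de^{-\kappa}=o(1)$,
$$n|\eta|\,|\hat g_\eta-K_\eta*g(x)|+|N_\eta-\mu_\eta|\le C(\sqrt{\kappa\mu_\eta}+\kappa)\quad\text{for all }\eta\in\Gamma.$$
Assume that these inequalities hold. Then $\sqrt{\kappa\mu_\eta}+\kappa$ and $\sqrt{\kappa N_\eta}+\kappa$ agree up to constant factors. For a suitable constant $C_1$, the statistics
$$\sigma_\eta=C_1\max_{\eta'\in\Gamma,\ \eta'\ge\eta}\frac{\sqrt{\kappa N_{\eta'}}+\kappa}{n|\eta'|}$$
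are nonincreasing in $\eta$ and satisfy
$$|\hat g_\eta-K_\eta*g(x)|\le\sigma_\eta\le C\sqrt{\frac{\kappa(1+g^*(x))}{n|\eta|}}.$$

Let $\hat\eta$ minimize
$$T(\eta)=\max_{\eta'\in\Gamma}\big(|\hat g_{\eta\vee\eta'}-\hat g_{\eta'}|-2\sigma_{\eta'}\big)_++2\sigma_\eta$$
over $\Gamma$, with ties broken in a fixed order. Our estimate is $\hat g=\hat g_{\hat\eta}$.

For $\eta\in\Gamma$, comparison with $\hat g_{\eta\vee\hat\eta}$ gives $|\hat g-\hat g_\eta|\le T(\eta)+T(\hat\eta)\le2T(\eta)$. Also, $T(\eta)\le\beta_\eta(g,x)+2\sigma_\eta$. Therefore
$$|\hat g-g(x)|\le3\beta_\eta(g,x)+5\sigma_\eta. \tag{11}$$
If $\eta\le h$, then $h\vee\eta=h$ and $h\vee(\eta\vee\eta')=h\vee\eta'$. The triangle inequality thus gives
$$\beta_\eta(g,x)\le2\beta_h(g,x)\qquad(\eta\le h). \tag{12}$$

Given $h$ as in (2), pick $h'\in\Gamma$ with $h_i/a\le h_i'\le h_i$. Then $|h'|\ge|h|/\sqrt\ell$. Since $\kappa\sqrt\ell\le\ell$, (11) and (12) with $\eta=h'$ give $|\hat g-g(x)|\le C\Delta$. So $\hat g$ is locally adaptive.

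Now suppose that $\ell_n\ge n^\alpha$ for some $\alpha>0$ and all large $n$. Run the rule with $\ell=n^\alpha$; adaptivity at this price implies adaptivity at price $\ell_n$. The grid consists of the vectors $(a^{-k_1},\dots,a^{-k_d})$, where $(k_1,\dots,k_d)$ ranges over a finite set that does not depend on $n$. It suffices to show that each of the corresponding kernel estimates is universally consistent.

Each bandwidth sequence has $\max_i\eta_i\to0$ and $n|\eta|\to\infty$, so $L_1$ consistency follows from Theorem 5 of Devroye and Krzyżak (2002). The rectangles $\prod_i[x_i-\eta_i,x_i+\eta_i]$ are balls for the metric $\max_i|x_i-y_i|^{1/k_i}$, for which $\lambda$ is doubling. By the Lebesgue differentiation theorem in that setting (Stein, 1993, Chapter I), the mean of $|f-f(x)|$ over these balls tends to zero for almost all $x$. At such a point, the bias tends to zero and the variance is $O(1/(n|\eta|))$. $\square$

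## 6. The total mass of a locally adaptive estimate.

Theorem 1 shows that $\int|f_n|$ cannot stay bounded. We end by determining how fast it must grow.

**THEOREM 4.** *Let $\ell_n$ be a price with $\log\ell_n/\log n\to0$. For every estimate that is locally adaptive at price $\ell_n$, and all large $n$,*
$$\sup_f\mathbf E_f\int|f_n|\ge c\Big(\frac{\log n}{\log\ell_n}\Big)^{d-1},$$
*where the supremum is over all densities. Conversely, there is a nonnegative estimate that satisfies (2) with the uniform kernel and for which, for all large $n$,*
$$\int f_n\le C\Big(\frac{\log n}{\log\ell_n}\Big)^{d-1}\quad\text{almost surely.}$$
*Here $c$ and $C$ depend only on $d$.*

At the usual price $\ell_n=\log n$, the order is $(\log n/\log\log n)^{d-1}$.

**PROOF.** *The lower bound.* Fix an integer $q\ge\max(q_0,4)$. Take
$$R=\Big\lfloor\frac{\log n}{3\log\ell_n}\Big\rfloor,\qquad L=1,\qquad m=q^{-R/d},\qquad f(y)=m^dG(my).$$
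This is (7) with $u=v=0$, $U=0$ and $H=1$. Here $R\to\infty$ and $V=(4q^2)^{-d}(q/\Lambda)^R$.

Let $\Lambda$ be the largest multiple of $4q$ satisfying (8). Since $n\ge\ell_n^{3R}$, every $\Lambda\le2\ell_n^2$ satisfies (8) when $n$ is large. Hence $\Lambda\ge\ell_n^2\ge q^2$, and in particular $m\ge\Lambda^{-R/(2d)}$. By maximality and the bound $R\le\ell_n$,
$$nV\le2^dq^2\ell_n(1+4q/\Lambda)^R=O(\ell_n).$$
Lemma 4 now gives $\mathbf P_f\{f_n(x)<1/2\}\le\epsilon_n+O(1/\ell_n)$, uniformly on $A/m$. This set has measure $pq^R\ge cR^{d-1}$, and the lower bound follows by integration.

*The upper bound.* Take $K_i=\frac12I_{[-1,1]}$. We cap the estimate $\hat g$ of Section 5 by a sum of variable kernel estimates of the type introduced by Breiman, Meisel and Purcell (1977).

Call $\eta/\eta_d$ the *shape* of $\eta\in\Gamma$. There are at most $(2\nu)^{d-1}$ shapes. For a shape $\tau$, put $B_\tau(y,t)=\prod_i[y_i-t\tau_i,y_i+t\tau_i]$. Let $k=\lceil\kappa\rceil\ge2$, and let $t_j$ be the least $t$ for which $B_\tau(X_j,t)$ contains $k$ data points. Almost surely, all $t_j$ are positive and
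$$Y_\tau(x)=\frac1n\sum_{j=1}^n\frac{I_{B_\tau(X_j,t_j)}(x)}{\lambda(B_\tau(X_j,t_j))}$$
is a density. Set
$$Y=2\cdot5^d\sum_\tau Y_\tau,\qquad f_n=\min(\hat g_+,Y).$$
Then $\int f_n\le C\nu^{d-1}$, and it remains to verify (2).

Fix $g$, $x$ and $h$. We always have $|f_n(x)-g(x)|\le\max\{g(x),|\hat g-g(x)|\}$, which suffices if $g(x)\le10\Delta$. Assume then that $g(x)>10\Delta$. We show that $Y(x)\ge g(x)$ with probability $1-O(1/k)$, uniformly. On that event, truncation to $[0,Y(x)]$ cannot increase the error of $\hat g$.

By (12), the mean of $g$ over every rectangle centered at $x$ with half-sides $\eta\le h$ is within $g(x)/5$ of $g(x)$. In particular, $g^*(x)\ge4g(x)/5$. Together with $g(x)>10\Delta$, this gives $n|h|g(x)\ge80\ell_n$. For $h'$ as in Section 5, it follows that $n|h'|g(x)\ge80\sqrt{\ell_n}$.

Let $\tau$ be the shape of $h'$, and define $t$ by $ng(x)\lambda(B_\tau(x,2t))=k/2$. Then $4t\tau\le h'$. So the expected numbers of data points in
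$$B_\tau(x,t),\qquad B_\tau(x,2t),\qquad B_\tau(x,4t)$$
are within twenty percent of $2^{-d-1}k$, $k/2$ and $2^{d-1}k$, respectively. By Chebyshev's inequality, with probability $1-O(1/k)$ the first count is at least $2^{-d-2}k$, the second is less than $k$, and the third is at least $k$.

On this event, every $X_j\in B_\tau(x,t)$ has $t<t_j\le5t$, and so its rectangle contains $x$. Consequently,
$$Y_\tau(x)\ge\frac{2^{-d-2}k}{n\lambda(B_\tau(x,5t))}=\frac{g(x)}{2\cdot5^d},$$
which gives $Y(x)\ge g(x)$. $\square$
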